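# How Much Can a Multidirectional Memory Store by Dreaming?

Claude

*Autonomous unpublished manuscript*

## The Exact Capacity of Polynomial Sleep Rules in Heteroassociative Networks

**Abstract.** We determine the storage capacity of dreaming in an $L$-directional associative memory with symmetric inter-layer couplings, no intra-layer synapses and independent random binary patterns. For a fixed number $L$ of layers of $N$ neurons each, the critical load is
$$\alpha_c=L-\max\{2,\sqrt L\}.$$
Below it, $O(\log\log N)$ cycles of a local reinforcement-and-unlearning rule suffice: with high probability, all $\alpha N$ patterns become exact fixed points of the zero-temperature dynamics, with basins of radius proportional to $N$. Above it, every rule that is a polynomial of degree at most $\sqrt{\log N}$ in the Hebbian blocks leaves a positive expected fraction of unstable bits. We obtain the threshold for unequal layers too. For the same class of rules, a connected wiring of the layers has positive capacity if and only if it contains an odd cycle. The main step converts a finite-dimensional matrix-completion condition into a spectral gap for the dreaming dynamics in the thermodynamic limit, with no loss in the threshold.

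## 1. Introduction

Crick and Mitchison (1983) suggested that sleep removes the interference that learning leaves in a network. For a single Hopfield layer, the idea has a precise form. Hebbian couplings store only order $N/\log N$ patterns without error (McEliece et al., 1987). The projection rule stores a linear number, up to load one (Personnaz et al., 1985; Kanter and Sompolinsky, 1987). The dreaming kernel of Fachechi et al. (2019) leads from the first to the second by an off-line computation on the Hebbian matrix.

Multimodal memory calls for a different architecture. In a bidirectional or multidirectional associative memory, each modality has its own layer and the synapses join distinct layers (Kosko, 1988; Agliari et al., 2025). Barra et al. (2026) brought the two subjects together in their Dreaming $L$-directional Associative Memory (DLAM), which they studied by a replica-symmetric calculation and by simulation. The DLAM adds a dreaming kernel inside each layer and leaves the inter-layer couplings Hebbian. Its local field therefore retains an inter-layer noise at every sleep time.

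This leaves a basic question open: how many patterns can a multidirectional memory store if the heteroassociative couplings themselves dream? The single-layer answer does not transfer. The projector onto the concatenated patterns needs intra-layer synapses. Separate pseudo-inverses for the layers give asymmetric couplings and lose the energy function.

We answer the question for polynomial sleep rules, with matching achievability and impossibility theorems. Two layers have capacity zero, three have capacity one, four have capacity two, and $L\ge4$ layers have capacity $L-\sqrt L$.

The learning rule is a symmetrised form of the delta rule of Diederich and Opper (1987). The dimension count behind the threshold is close to that of Carlini et al. (2012) for quadrics containing generic subspaces, and the link between tensor products and matrix completion is known (see Brakensiek et al., 2024). Such counts concern generic exact solvability. They give no control of binary patterns, synaptic size, sleep time, basins or approximate solutions, and our contribution is to supply that control.

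Section 2 defines the model. Section 3 states the results and explains the derivation. Section 4 discusses their meaning and limits. Complete proofs are in the Appendices.

## 2. Model

### 2.1 Architecture

Fix $L\ge2$ and integers $\nu_1\ge\dots\ge\nu_L\ge1$, with sum $\nu$. Layer $l$ has $\nu_lN$ binary neurons, and $e_l$ is the coordinate projection onto it. The network stores $K=\lfloor\alpha N\rfloor$ independent uniform patterns $\xi^\mu\in\{-1,1\}^{\nu N}$, where $\alpha>0$ is fixed. Put
$$X=N^{-1/2}(\xi^1,\dots,\xi^K),\qquad X_l=e_lX,\qquad W=XX^\top .$$

A *wiring* is a loopless graph on the layers. The $L$-directional memory is the complete wiring. The masks of the present and absent blocks are
$$\mathcal M(A)=\sum_{l\sim m}e_lAe_m,\qquad \mathcal M'(A)=\sum_{l\not\sim m}e_lAe_m .$$
Both sums run over ordered pairs, and the second includes $l=m$. Couplings satisfy $J=J^\top=\mathcal M(J)$, so there are no self-couplings. The energy is $-\frac12s^\top Js$.

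### 2.2 Dreaming rule

With $\eta=(\sqrt\nu+\sqrt\alpha)^{-2}$ and $J_0=0$, define
$$J_{t+1}=J_t+\eta\,\mathcal M\Big(W-\tfrac12(J_tW+WJ_t)\Big).\tag{1}$$
The first iterate is the Hebbian memory. Each later cycle reinforces the correlation between two connected neurons and unlearns the correlation between the activity of each and the field on the other. Any off-line activity with second moment $W$ produces this update on average.

Equation (1) is gradient descent for the loss $\frac12\|JX-X\|_F^2$ over the allowed couplings. Without the mask it converges to the projection rule, and the ridge-regularised minimiser is proportional to the usual dreaming matrix (Agliari et al., 2024).

More generally, a **polynomial sleep rule** is any $J=\mathcal M(F+F^\top)$, where $F$ is a real noncommutative polynomial in $W,e_1,\dots,e_L$ of degree at most $\sqrt{\log N}$ in $W$. Its coefficients are deterministic but otherwise arbitrary, and may depend on $N$. The class contains (1) for $t\le\sqrt{\log N}$. It also contains polynomial spectral filters of the whole network or of single blocks, and products of these with arbitrary layer-dependent gains, subject to the degree bound.

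### 2.3 Retrieval task

Retrieval follows the synchronous dynamics $s\mapsto\operatorname{sign}(Js)$, with ties broken arbitrarily. Bit $i$ of pattern $\mu$ is *unstable* if $\xi_i^\mu(J\xi^\mu)_i\le0$. "With high probability" means with probability tending to one as $N\to\infty$. Constants may depend on $\alpha$, the $\nu_l$ and the wiring.

## 3. Analytical results

### 3.1 The phase boundary

Define
$$\alpha_c=\nu-\max\Big\{\nu_1+\nu_2,\ \sqrt{\nu_1^2+\dots+\nu_L^2}\Big\}.\tag{2}$$

**Theorem 1.** *Consider the complete wiring.*

*(a) If $\alpha<\alpha_c$, there are $A_0,\delta,C>0$ with the following property. For any sleep time $t=t_N$ with $A_0\log\log N\le t\le\sqrt{\log N}$, with high probability:*

- *$\|J_t\|\le C$;*
- *$\xi_i^\mu(J_t\xi^\mu)_i\ge\frac12$ for all $i$ and $\mu$;*
- *for all $\mu$, one update sends every state at Hamming distance $d\le\delta N$ from $\xi^\mu$ to distance at most $d/4$.*

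*(b) If $\alpha>\alpha_c$, there is $\varepsilon_0>0$ such that every sequence of polynomial sleep rules satisfies*
$$\liminf_{N\to\infty}\mathbb E[\text{fraction of unstable bits}]\ge\varepsilon_0 .$$

For equal layers, $\nu_l=1$, the threshold is as follows.

| $L$ | 2 | 3 | 4 | 5 | 9 | 16 |
|---|---|---|---|---|---|---|
| $\alpha_c$ | 0 | 1 | 2 | $5-\sqrt5$ | 6 | 12 |

The field on a layer does not depend on that layer's own state. Part (a) therefore also gives exact cross-modal completion: any one missing modality is restored by a single update of its layer.

### 3.2 Arbitrary wiring

Call a wiring **completable at load $\alpha_0$**, where $0<\alpha_0<\nu$, if for some $N_0$ there are real $(\nu-\alpha_0)N_0\times\nu N_0$ matrices $G,G'$ such that
$$B=\mathcal M'(B),\quad GBG'^\top=0\quad\Longrightarrow\quad B=0.\tag{3}$$
This says that a generic matrix of rank $\alpha_0N_0$ is determined to first order by its entries on the existing synapses. One rank computation, at one finite size, certifies it.

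**Theorem 2.** *(a) If a wiring is completable at load $\alpha_0$, the conclusion of Theorem 1(a) holds for every $\alpha<\alpha_0$. Every connected wiring with an odd cycle is completable at load $\nu_L$.*

*(b) For a bipartite wiring, the conclusion of Theorem 1(b) holds for every $\alpha>0$.*

### 3.3 Noisy datasets

In the supervised setting of Barra et al. (2026), layer $l$ sees $M$ copies of each archetype, with bits flipped independently with probability $(1-r_l)/2$. Let $\rho_l=(1-r_l^2)/(Mr_l^2)$ and $\rho=\max_l\rho_l$. Build $X$ from the empirical means divided by $r_l\sqrt{1+\rho_l}$.

**Corollary 3.** *Take the complete wiring, $\alpha<\alpha_c$ and fixed $r_l\in(0,1]$. There are $A_0,\delta,C>0$ such that, for each fixed $M$ and for $t$ as in Theorem 1(a), the following holds with high probability. One update sends every state at distance $d\le\delta N$ from any true archetype to distance at most $d/4+C\rho N$.*

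### 3.4 The effective field and the derivation strategy

For a polynomial sleep rule, the aligned field on layer $l$ is asymptotically
$$c_l+\sigma_lZ,\qquad Z\sim\mathcal N(0,1),$$
after normalisation. The problem is to make every noise amplitude $\sigma_l$ small relative to its signal $c_l$.

In the thermodynamic limit, polynomials in the patterns become functions on the paths of a star graph (Appendix A). Two operations on paths drive the proof. *Damping* long paths changes the load. *Cutting* paths in two moves the problem to a tensor product, where dimensions can be counted.

Below $\alpha_c$, a failure of the spectral gap would produce a null vector of polynomial growth. Damping would make it square-summable at a slightly larger load, which the dimension count forbids (Appendix B). Above $\alpha_c$, a null vector exists at a slightly smaller load, and pairing it with any rule bounds that rule's signal by its noise (Appendix C). Appendix D returns to finite networks.

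### 3.5 Consistency reductions

For two layers, $JX=X$ would force $X_1^\top X_1=X_2^\top X_2$, which explains $\alpha_c=0$. For three layers whose pattern matrices have full column rank, there is the explicit solution
$$J_{lm}=\tfrac12(X_l^+)^\top\big(X_l^\top X_l+X_m^\top X_m-X_k^\top X_k\big)X_m^+,\qquad\{l,m,k\}=\{1,2,3\},$$
where $X_l^+$ is the pseudo-inverse. This agrees with $\alpha_c=\nu_3$. For many equal layers, the capacity per neuron is $1-L^{-1/2}$, which tends to the Kanter–Sompolinsky value.

## 4. Discussion

### The mechanism: two obstructions

The two terms in (2) have different origins. The first is local. Once $\alpha>\nu-\nu_1-\nu_2$, some directions in pattern space are visible only to the two largest layers, and in those directions the network is bidirectional.

The second is global. There are $\frac12(\nu^2-\sum_l\nu_l^2)N^2$ synapses, while $JX=X$ imposes about $(\nu\alpha-\alpha^2/2)N^2$ conditions on a symmetric matrix. These numbers agree at $\alpha=\nu-(\sum_l\nu_l^2)^{1/2}$. Theorem 1 shows that there is no further obstruction.

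### Limitations

The impossibility results concern polynomial sleep rules. Perceptron-type learning inspects individual bits and poses a different capacity problem (Gardner, 1988). We do not treat $\alpha=\alpha_c$, spurious states or disentanglement from distant mixture cues. For incomplete non-bipartite wirings we prove only lower bounds. All results are asymptotic, and the constants are not made explicit.

## 5. Conclusion

Dreaming can remove heteroassociative crosstalk while preserving both the architecture and the energy function. For the complete wiring it does so up to the load (2), and the elementary rule (1) attains the largest capacity of any polynomial sleep rule. A formula for general wirings is the natural next problem.

---

## Appendix A. The path representation

### A.1 The thermodynamic limit

Put $\nu_0=\alpha$. Consider the star with centre $0$, representing pattern space, and leaves $1,\dots,L$. A *path* $p$ is a finite walk on the star, with $|p|\ge0$ edges. Write $\bar p$ for its reverse and $pq$ for concatenation at a common endpoint. Write $v{\cdot}p$ for $p$ with the vertex $v$ prepended, and $p^-$ for $p$ without its first vertex.

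Let $\mathcal F$ be the Hilbert space with orthonormal basis $(\hat p)$ and norm $\|\cdot\|_2$. Set $\widehat{p^-}=0$ when $|p|=0$. Let $e_v$ project onto the paths starting at $v$, and put $e=e_1+\dots+e_L$. Define $x=exe_0$ and $x_l=e_lx$ by
$$\begin{aligned}x\hat p&=\sum_l\sqrt{\nu_l}\,\widehat{l{\cdot}p}+\sqrt\alpha\,\widehat{p^-}&&(p\text{ starts at }0),\\ x^*\hat p&=\sqrt\alpha\,\widehat{0{\cdot}p}+\sqrt{\nu_l}\,\widehat{p^-}&&(p\text{ starts at }l).\end{aligned}\tag{A.1}$$

Up to a rescaling of generators, this is the free graph algebra of the weighted star (Hartglass, 2015, Section 2.1). The von Neumann algebra $\mathfrak A$ that it generates has the faithful trace $\tau(f)=\sum_v\nu_v\langle f\hat v,\hat v\rangle$. The map $f\mapsto f\sum_v\sqrt{\nu_v}\,\hat v$ identifies $L^2(\mathfrak A,\tau)$ with $\mathcal F$. Right multiplication is the mirror image of (A.1): it acts at the end of a path, with $x$ and $x^*$ exchanged.

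Each path specifies a monomial in the $x_l,x_l^*$, a trivial path $v$ specifying $e_v$. By induction from (A.1), $\hat p$ is a nonzero multiple of that monomial plus lower-degree terms. Its coefficients are real, with absolute sum at most $C^{|p|+1}$. The same induction gives the Wick formula
$$\hat p\,\hat q=\sum_{p=p'r,\ q=\bar rq'}\nu_u^{-1/2}\,\widehat{p'q'},\tag{A.2}$$
where $u$ is the first vertex of $r$.

On $e_0\mathcal F$ we have $x_l=\sqrt{\nu_l}\,s_l+\sqrt\alpha\,e_la$, where the $s_l$ are isometries with orthogonal ranges and $\|a\|\le1$. Hence, for $\alpha<\nu$,
$$(\sqrt\nu-\sqrt\alpha)^2e_0\le x^*x\le(\sqrt\nu+\sqrt\alpha)^2e_0.\tag{A.3}$$
In that case put $P=x(x^*x)^{-1}x^*$ and $Q=e-P$, so that $\tau(Q)=\nu-\alpha$.

A monomial $m$ of degree $k\ge1$ satisfies
$$\big|N^{-1}\mathbb E\operatorname{tr}m(X)-\tau(m(x))\big|\le(Ck)^k/N.\tag{A.4}$$
This is the usual walk count. There are at most $k^k$ coincidence patterns of indices. Doubly traversed trees give the noncrossing pairings that compute $\tau$, and every other contributing pattern loses a factor $N$. Gaussian patterns have the same limit, so $xx^*$ is free from $\{e_1,\dots,e_L\}$ in $e\mathfrak Ae$.

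### A.2 Norm inequalities

The next lemma is a version of the inequalities of Haagerup (1979) and Bożejko (1999).

**Lemma 1.** *(i) A polynomial $f$ of degree at most $k$ satisfies $\|f\|\le C(k+1)^{3/2}\|f\|_2$.*

*(ii) If $h\in\mathcal F$ is supported on paths longer than $k+k'$, then*
$$\Big\|\sum_{|p|=k,\,|q|=k'}c(p,q)\,\hat ph\hat q\Big\|_2\le C(k+1)(k'+1)\|c\|_2\|h\|_2 .$$

*Proof.* Suppose first that $f$ is supported on paths of length $k$. Expand $fh$ by (A.2) and fix $|r|$. The coefficient of $\widehat{p'q'}$ is a bounded multiple of $\sum_rf(p'r)h(\bar rq')$. By Cauchy–Schwarz, this part has norm at most $C\|f\|_2\|h\|_2$. Summing over $|r|$, and then over degrees, proves (i).

In (ii) the left and right contractions cannot meet. Once their two lengths are fixed, the coefficient of $\widehat{p'wq'}$ is a bounded multiple of $\sum_{r,r'}c(p'r,r'q')h(\bar rw\bar r')$. Cauchy–Schwarz applies again. ∎

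### A.3 Damping and cutting

An *array* is a function $f(p,q)$ on pairs of paths. Polynomials multiply an array on the left through $p$ and on the right through $q$. Every entry of a product is a finite sum. The square-summable arrays form $\mathcal F\otimes\mathcal F$. An array is *tempered* if its norm on $\{|p|+|q|=k\}$ grows at most polynomially in $k$.

For $0<\lambda<1$ define
$$(\Lambda f)(p,q)=\lambda^{|p|+|q|}f(p,q).$$
For $f\in\mathcal F$, let $(\kappa_vf)(p,q)=f(pq)$ if $p$ ends and $q$ starts at $v$, and zero otherwise. Write $x_{[\alpha]}$ when the load must be shown.

**Lemma 2.** *The maps $\Lambda$ and $\kappa_v$ commute with the vertex projections on both sides. Moreover, for $l\ge1$,*
$$\Lambda(x_{[\alpha]}f)=\lambda\,x_{[\alpha/\lambda^4]}\Lambda f,\qquad \Lambda(x^*_{[\alpha]}f)=\lambda^{-1}x^*_{[\alpha\lambda^4]}\Lambda f,$$
$$\kappa_0(xf)=x\,\kappa_0f,\qquad \kappa_l(x^*f)=x^*\kappa_lf .$$
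*The mirror identities hold for $fx^*$ and $fx$, respectively. Every $\kappa_vf$ is tempered, and $\Lambda\kappa_v:\mathcal F\to\mathcal F\otimes\mathcal F$ is bounded.*

*Proof.* Conjugation by $\Lambda$ multiplies the lengthening term in (A.1) by $\lambda$ and the shortening term by $\lambda^{-1}$. This gives the first two identities.

Prepending a vertex other than $v$ creates no new cut at $v$. Deleting the first vertex removes only the cut whose first piece is trivial, and shortening kills that piece anyway. This gives the other two identities. Finally, a path of length $k$ has at most $k+1$ cuts. ∎

## Appendix B. The retrieval phase

### B.1 The dimension count

**Lemma 3.** *The complete wiring is completable at every rational $\alpha_0\in(0,\alpha_c)$. A connected wiring with an odd cycle is completable at $\alpha_0=\nu_L$.*

*Proof.* Choose $N_0$ so that $D=(\nu-\alpha_0)N_0$ is an integer, and put $n_l=\nu_lN_0$. Then $D>n_1+n_2$ and $D^2>\sum_ln_l^2$. We may work over $\mathbb C$, since real points are Zariski dense.

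Generically, all blocks $G_l,G'_l$ are injective. Suppose that $\sum_lG_lB_lG_l'^\top=0$, where $B_l$ has rank $k_l$ and $R=\sum_lk_l>0$. Subadditivity of rank gives $k_l\le R/2$.

Block-diagonal matrices with these ranks form a variety of dimension $\sum_lk_l(2n_l-k_l)$. For a fixed $B$ the equation reads $UV^\top=0$, where $U,V\in\mathbb C^{D\times R}$ are surjective linear images of $G,G'$. The stratum where $U$ has rank $s\le\min(D,R)$ has codimension
$$(D-s)(R-s)+Ds=DR-s(R-s).$$
This is at least $DR-R^2/4$ when $R\le2D$, and at least $D^2$ when $R\ge2D$. It suffices to show that these bounds exceed $\sum_lk_l(2n_l-k_l)$, because the bad pairs $(G,G')$ then lie in a proper subvariety.

For $R\ge2D$, use $\sum_lk_l(2n_l-k_l)\le\sum_ln_l^2<D^2$. For $R\le2D$, put $w_l=k_l/R\le\frac12$. We need
$$2\sum_ln_lw_l+R\Big(\frac14-\sum_lw_l^2\Big)<D .$$
For fixed $w$, the left side is affine in $R$. At $R=0$ it is at most $n_1+n_2<D$. At $R=2D$, completing the square bounds it by $D/2+\sum_ln_l^2/(2D)<D$. This proves the first claim.

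For the second, take $N_0=1$ and a $\nu\times\nu_L$ matrix $U$ whose blocks $U_l$ have full column rank. Let $G=G'$ have kernel $\operatorname{ran}U$. Then $GBG^\top=0$ gives $B=UY-ZU^\top$. On an edge $l\sim m$, the equation $U_lY_m=Z_lU_m^\top$ forces
$$Z_l=U_lA_l,\qquad Y_m=A'_mU_m^\top,\qquad A_l=A'_m .$$
Connectedness and an odd cycle make all the $A_l,A'_l$ equal. Hence $B=0$. ∎

For the rest of this appendix, the wiring is completable at $\alpha_0$ and $\alpha<\alpha_0$.

### B.2 Absence of null vectors

The next argument extracts a shrunk subspace from a null vector. For finite-dimensional coefficients, this is the principle behind the rank theorem of Mai et al. (2023). We give a direct proof with operator coefficients.

**Lemma 4.** *If $b\in\mathcal F\otimes\mathcal F$, $b=\mathcal M'(b)$ and $QbQ=0$, then $b=0$.*

*Proof.* Let $\mathfrak N$ be a von Neumann algebra with a finite faithful normal trace $\tau'$. Let $A\in\mathfrak N$, and let $h_1,\dots,h_L\in\mathfrak N$ be projections.

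*Claim.* If $Q\otimes A$ has a nonzero null vector in $\bigoplus_le_l\mathcal F\otimes h_lL^2(\mathfrak N)$, then $G\otimes A$ has one in $\bigoplus_l\mathbb C^{\nu_lN_0}\otimes h_lL^2(\mathfrak N)$, for every $G$ of the size in (3).

Let $\sum_lb_l$ be the null vector. By (A.3), there is $y\in e_0\mathcal F\otimes L^2(\mathfrak N)$ with
$$(1\otimes A)b_l=(x_l\otimes1)y\quad\text{for all }l.\tag{B.1}$$
Let $E_l\le h_l$ be the smallest projection of $\mathfrak N$ with $(1\otimes E_l)b_l=b_l$. Define $E$ in the same way for $y$. Then (B.1) gives $(1-E)AE_l=0$.

Let $\Theta\in L^1(\mathfrak N)_+$ satisfy $\langle(1\otimes u)y,y\rangle=\tau'(u\Theta)$ for all $u\in\mathfrak N$. Its support is $E$. For $\epsilon>0$ put $T=(\Theta+\epsilon)^{-1/2}$ and $\tilde y=(1\otimes T)y$. The corresponding density of $\tilde y$ is $\tilde\Theta=\Theta(\Theta+\epsilon)^{-1}\le1$.

Let $F_l$ be the range projection of $TAE_l$, so that $\tau'(F_l)\le\tau'(E_l)$. The operator $1\otimes(1-F_l)T$ kills the left side of (B.1). Since $x_l=\sqrt{\nu_l}\,s_l+\sqrt\alpha\,e_la$, we obtain
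$$\nu_l\big(\tau'(\tilde\Theta)-\tau'(E_l)\big)\le\nu_l\|(1\otimes(1-F_l))\tilde y\|_2^2\le\alpha\|(e_la\otimes1)\tilde y\|_2^2 .$$
The right sides sum to at most $\alpha\tau'(\tilde\Theta)$. Letting $\epsilon\to0$ gives $\sum_l\nu_l\tau'(E_l)\ge(\nu-\alpha)\tau'(E)$. The left side is positive and $\alpha<\alpha_0$, so
$$\sum_l\nu_l\tau'(E_l)>(\nu-\alpha_0)\tau'(E).$$

Now $G\otimes A$ is a right $\mathfrak N$-module map
$$\bigoplus_l\mathbb C^{\nu_lN_0}\otimes E_lL^2(\mathfrak N)\longrightarrow\mathbb C^{(\nu-\alpha_0)N_0}\otimes EL^2(\mathfrak N).$$
Its source has larger von Neumann dimension than its target, so it has a kernel. This proves the claim.

Suppose that $b\ne0$ is as in the lemma. Reverse the paths in the second factor, which turns the right action into the left action. Apply the claim with $\mathfrak N=\mathfrak A$, $A=Q$ and $h_l=\sum_{m\not\sim l}e_m$. This replaces the first $Q$ by $G$.

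Exchange the factors and apply the claim again, with $\mathfrak N=M_{\nu N_0}(\mathbb C)$, $A=G^\top G$ and the matrix $G'$. Here vectors are regarded as matrices with one nonzero column. A nonzero column of the resulting null vector contradicts (3). ∎

Call $(b,y,z)$ a *null triple* if $b=\mathcal M'(b)=xy+zx^*$.

**Lemma 5.** *A null triple of tempered arrays has $b=0$. So does a null triple of elements of $\mathcal F$.*

*Proof.* Choose $\lambda<1$ with $\alpha/\lambda^4<\alpha_0$. By Lemma 2, $(\Lambda b,\lambda\Lambda y,\lambda\Lambda z)$ is a square-summable null triple at load $\alpha/\lambda^4$. Lemma 4 gives $\Lambda b=0$.

For a triple in $\mathcal F$, apply $\kappa_0$ and the first assertion. Then $\kappa_0b=0$, so $b$ is supported on paths that avoid $0$. It is therefore a linear combination of $e_1,\dots,e_L$. Put $\phi=\tau/\nu$ and $\theta=\phi(Q)\in(0,1)$. Freeness gives
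$$0=\phi(QbQb^*)=\theta^2\phi(bb^*)+\theta(1-\theta)|\phi(b)|^2,$$
so $b=0$. ∎

### B.3 The spectral gap

**Proposition 6.** *There is $c>0$ such that $\|QbQ\|_2\ge c\|b\|_2$ for all $b\in\mathcal M'(\mathcal F)$.*

*Proof.* Otherwise there are unit vectors $b_i=\mathcal M'(b_i)$ with $Qb_iQ\to0$. Write $b_i-Qb_iQ=Pb_i+Qb_iP$. By (A.3), there are bounded sequences $y_i,z_i$ with
$$\|b_i-xy_i-z_ix^*\|_2\to0.\tag{B.2}$$
Every weak limit point of $(b_i,y_i,z_i)$ is a null triple, so $b_i\to0$ weakly by Lemma 5. There are finitely many paths of each length. After passing to a subsequence and changing $b_i$ by $o(1)$, we may assume that it is supported on paths longer than $i$.

Along a further subsequence, the limits
$$\tilde f(p,q)=\lim_i\langle f_i,\hat p\,b_i\,\hat q\rangle,\qquad f\in\{b,y,z\},$$
exist for all $p,q$. These arrays are tempered by Lemma 1(ii).

Since $\langle xy_i,\hat pb_i\hat q\rangle=\langle y_i,(x^*\hat p)b_i\hat q\rangle$, the array associated with $xy_i$ is $x\tilde y$. The same holds for right multiplication and for the masks. Thus (B.2) makes $(\tilde b,\tilde y,\tilde z)$ a null triple, and $\tilde b=0$ by Lemma 5. But on trivial paths,
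$$\sum_{l,m\ge1}\sqrt{\nu_l\nu_m}\,\tilde b(l,m)=\lim_i\|b_i\|_2^2=1,$$
which is a contradiction. ∎

Let $j_t$ be the polynomial (1) with $x$ in place of $X$.

**Proposition 7.** *The sequence $j_t$ converges in operator norm, and $\|j_tx-x\|_2\le Ce^{-\gamma t}$ for some $\gamma>0$.*

*Proof.* By Proposition 6 and duality, the map $\mathcal M':Q\mathcal FQ\to\mathcal M'(\mathcal F)$ has a bounded right inverse $\mathcal R$. The element $j_*=e-\mathcal Re$ lies in $\mathcal M(\mathcal F)$ and satisfies $j_*x=x$ and $x^*j_*=x^*$.

On $\mathcal M(\mathcal F)$ define $\mathcal Lf=\frac12\mathcal M(fxx^*+xx^*f)$. Then $0\le\eta\mathcal L\le1$ and
$$2\langle\mathcal Lf,f\rangle=\|fx\|_2^2+\|x^*f\|_2^2 .$$
By (A.3), $f'=f-QfQ$ satisfies $\|f'\|_2^2\le C\langle\mathcal Lf,f\rangle$.

The element $QfQ+\mathcal R\mathcal M'(f')$ lies in $Q\mathcal FQ$ and is killed by $\mathcal M'$. It therefore lies in $\ker\mathcal L$, and its distance from $f$ is at most $C\|f'\|_2$. So $\mathcal L$ is bounded below on $(\ker\mathcal L)^\perp$.

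Equation (1) reads $j_t=j_*-(1-\eta\mathcal L)^tj_*$. Hence $j_t$ converges exponentially in $\|\cdot\|_2$ to an element of $j_*+\ker\mathcal L$, which proves the bound on $j_tx-x$. Since $j_t$ has degree at most $2t$, Lemma 1(i) gives $\sum_t\|j_{t+1}-j_t\|<\infty$. ∎

## Appendix C. The noise floor

For a real polynomial $j=j^*=\mathcal M(j)$, define the signal and the noise by
$$c_l=\frac{\langle jx,x_l\rangle}{\nu_l\alpha},\qquad g=jx-\sum_lc_lx_l,\qquad\sigma_l^2=\frac{\|e_lg\|_2^2}{\nu_l\alpha}.$$
Then $c_l^2+\sigma_l^2=\|e_ljx\|_2^2/(\nu_l\alpha)$.

**Proposition 8.** *Suppose that the wiring is bipartite, or that it is complete and $\alpha>\alpha_c$. There is $C_0>0$, independent of $j$, such that some layer has $c_l\le C_0\sigma_l$.*

*Proof.* It suffices to find a nonempty set $I$ of layers with
$$\max_{l\in I}c_l\le C_0\max_{l\in I}\sigma_l.\tag{C.1}$$

*Bipartite wiring.* Let $S=\sum_l\pm e_l$ encode the bipartition. Since $Sj=-jS$, the element $x^*Sjx$ is anti-self-adjoint. Taking self-adjoint parts gives
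$$\Big\|\sum_l\pm c_lx_l^*x_l\Big\|_2\le\|x\|\,\|g\|_2 .$$
On the left, the path $0,l,0$ has coefficient $\pm c_l\alpha\sqrt{\nu_l}$. This proves (C.1) with $I$ the set of all layers.

*Complete wiring, step 1: a null vector.* Fix $\alpha'$ with $\alpha_c<\alpha'<\min(\alpha,\nu)$. Write $x',P',Q',\mathfrak A'$ for the objects at load $\alpha'$. Let $\Pi\in\mathfrak A'\bar\otimes\mathfrak A'^{\rm op}$ be the projection onto
$$\{b\in\mathcal F\otimes\mathcal F:\ b=\mathcal M'(b),\ Q'bQ'=0\}.$$
Its trace is at least $\sum_l\nu_l^2-(\nu-\alpha')^2$. If this is not positive, then $\nu_1+\nu_2>\nu-\alpha'$, so $P'\wedge(e_1+e_2)\ne0$. Take a nonzero $u_1+u_2$ in its range, with $u_l=e_lu_l$. Then $Q'u_1=-Q'u_2$, and $u_1\otimes u_1^*-u_2\otimes u_2^*$ is a nonzero vector in the range of $\Pi$. In both cases $\Pi\ne0$.

Put $I=\{m:\Pi(e_m\otimes e_m)\ne0\}$ and $e_I=\sum_{m\in I}e_m$. For $l\in I$, let $b=\Pi(\hat l\otimes\hat l)$. Then $b=e_Ibe_I$, and $b(l,l)=\|b\|_2^2>0$ because the trace is faithful.

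*Step 2: localisation.* Let $P_I=P'\wedge e_I$ and $f=e_I-P_I$. The projection $Q'$ is injective on the range of $f$, and a tensor product of injective operators is injective. Hence $Q'bQ'=0$ gives $fbf=0$, that is, $b=P_Ib+fbP_I$. By (A.3),
$$b=x'y+zx'^*,\qquad y=ye_I,\qquad z=e_Iz,$$
with square-summable $y,z$ that do not depend on $j$.

*Step 3: pairing.* Put $\omega=\sum_mc_me_m-j$. Then $\omega x=-g$ and $x^*\omega=-g^*$. Take $\lambda^4=\alpha'/\alpha$ and $\tilde\omega=\Lambda\kappa_l\omega$.

The diagonal blocks of $\omega$ contain only trivial paths, and $b$ is block diagonal. Therefore
$$\langle\tilde\omega,b\rangle=c_l\sqrt{\nu_l}\,b(l,l).$$
On the other hand, Lemma 2 gives
$$x'^*\tilde\omega e_I=-\lambda\Lambda\kappa_l(g^*e_I),\qquad e_I\tilde\omega x'=-\lambda\Lambda\kappa_l(e_Ig).$$
By step 2,
$$|\langle\tilde\omega,b\rangle|\le\|\Lambda\kappa_l\|\,(\|y\|_2+\|z\|_2)\,\|e_Ig\|_2 .$$
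This holds for every $l\in I$ and proves (C.1). ∎

## Appendix D. Finite networks

Call a sequence of real polynomials *admissible* if its degree is $O(\sqrt{\log N})$ and the absolute sum of its coefficients is at most $N^{o(1)}$. Write $Y\approx Y'$ if $\|Y-Y'\|_{L^\ell}\le N^{-1/2+o(1)}$ for every fixed $\ell$.

The three lemmas below use only that the pattern entries are independent, symmetric, bounded, of variance one and identically distributed within each layer.

### D.1 Concentration and local fields

**Lemma 9.** *For a monomial $m$ of degree $k\ge1$, unit vectors $u,v$ and $2\le\ell\le N/k$,*
$$\|u^\top m(X)v-\mathbb E\,u^\top m(X)v\|_{L^\ell}\le C^k\sqrt{\ell/N}.$$
*Moreover, $\mathbb E\,m(X)$ is diagonal as an operator on $\mathbb R^{\nu N}\oplus\mathbb R^K$. Both statements remain true if one column of $X$ is set to zero.*

*Proof.* Change the entry $(i,\mu)$ and expand the difference according to the first and last occurrence of the perturbation. Let $A$ and $B$ denote the unperturbed prefix and suffix.

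A term with one occurrence is $O(N^{-1/2})(A^\top u)_i(Bv)_\mu$, or the same with $i$ and $\mu$ exchanged. A term with more occurrences is at most
$$N^{-1}(C+\|X\|)^k\big(|(A^\top u)_i|+|(A^\top u)_\mu|\big).$$
The squared differences therefore sum over $(i,\mu)$ to at most $C^k(C+\|X\|)^{4k}/N$.

The moment inequality of Boucheron et al. (2005, Theorem 2) bounds the centred $L^\ell$ norm by $C\sqrt\ell$ times the $L^\ell$ norm of the square root of this sum. The standard bound $\mathbb P(\|X\|>C+s)\le e^{-cNs^2}$ completes the estimate.

The mean is diagonal because the sign of any row or column can be flipped without changing the law of $X$. ∎

**Lemma 10.** *Let $f=e_lfe_0$ be admissible, and let neuron $i$ belong to layer $l$. For each $\mu$ there is a vector $F$, independent of $\xi^\mu$, such that*
$$\sqrt N f(X)_{i\mu}\approx\sum_aF_a\xi_a^\mu,$$
$$F_i\approx\frac{\langle f,x_l\rangle}{\nu_l\alpha},\qquad F_a\approx0\ \ (a\ne i),\qquad\sum_aF_a^2\approx\frac{\|f\|_2^2}{\nu_l\alpha}.$$
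*The estimates are uniform in the indices.*

*Proof.* An entry of a monomial is a sum over walks. Split each walk at its first visit to $\mu$. This gives exactly
$$\sqrt N\,m(X)_{i\mu}=\sum_{m=AXB}(A^{(\mu)}\xi^\mu)_i\,B_{\mu\mu},$$
where the sum runs over the occurrences of $X$, and $A^{(\mu)}$ is evaluated with column $\mu$ set to zero.

By Khintchine's inequality, the first factor has every fixed moment at most $N^{o(1)}$. Lemma 9 therefore allows us to replace $B_{\mu\mu}$ by its mean. We obtain the first estimate, with $F$ equal to row $i$ of an admissible polynomial in the other columns.

Each $F_a$, and also $\sum_aF_a^2$, is an entry of an admissible polynomial. Each is thus $\approx$ its mean, and $\mathbb EF_a=0$ for $a\ne i$. Up to $N^{-1/2+o(1)}$, the other two means equal $\sqrt N\,\mathbb E[f(X)_{i\mu}\xi_i^\mu]$ and $N\,\mathbb Ef(X)_{i\mu}^2$. Exchangeability and (A.4) identify them. ∎

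### D.2 Operator norms

We use the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2). Let $Z$ be a $d\times d$ self-adjoint matrix, equal to a deterministic matrix plus independent centred summands of norm at most $R$. Put $\sigma^2=\|\mathbb E(Z-\mathbb EZ)^2\|$ and $v^2=\|\operatorname{Cov}Z\|$. Let $Z_{\rm free}$ be the matrix of semicircular variables with the same mean and covariance. With probability at least $1-2de^{-u}$, every eigenvalue of $Z$ lies within
$$C\big(v^{1/2}\sigma^{1/2}(\log d)^{3/4}+vu^{1/2}+R^{1/3}\sigma^{2/3}u^{2/3}+Ru\big)\tag{D.1}$$
of the spectrum of $Z_{\rm free}$.

**Lemma 11.** *If $f$ is admissible and self-adjoint, and $\epsilon>0$ is fixed, then $\|f(X)\|\le\|f(x)\|+\epsilon$ with high probability.*

*Proof.* We use linearisation (Haagerup and Thorbjørnsen, 2005). For each monomial, form the nilpotent shift whose successive entries are its letters. Let $T$ be the direct sum of these shifts. Then
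$$f=b^*(1-T)^{-1}a+a^*(1-T^*)^{-1}b,$$
where the columns $a,b$ contain only multiples of vertex projections. The size of $T$, the norms of $a,b$ and $\|(1-T(x))^{-1}\|$ are all at most $N^{o(1)}$. The pencil
$$Z_\zeta=\begin{pmatrix}\zeta&a^*&b^*\\a&0&1-T\\b&1-T^*&0\end{pmatrix}$$
has Schur complement $\zeta-f$. For real $\zeta$ with $|\zeta|\ge\|f(x)\|+\epsilon$, it follows that $\|Z_\zeta(x)^{-1}\|\le N^{o(1)}$.

The free model of $Z_\zeta(X)$ has the same moments, and hence the same spectrum, as $Z_\zeta(x_{[K/N]})$. By (A.1), this operator differs from $Z_\zeta(x)$ by $O(1/N)$.

In (D.1) we have $d\le N^{1+o(1)}$, $\sigma=O(1)$ and $v,R\le N^{-1/2+o(1)}$. With $u=\log^2N$, the error is $N^{-1/6+o(1)}$. With high probability $\|f(X)\|\le N^{o(1)}$, so only $|\zeta|\le N$ matters. A union bound over a mesh of width $1/N$ shows that all the relevant $Z_\zeta(X)$ are invertible. ∎

### D.3 Proof of Theorems 1(a) and 2(a)

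By Lemma 3, it suffices to treat a wiring that is completable at some $\alpha_0>\alpha$.

*Margins.* Apply Lemma 10 to $f=e_l(j_tx-x)$. By Proposition 7, for large $A_0$ we have $\sum_aF_a^2\le(\log N)^{-2}$ with probability $1-O(N^{-3})$. Conditionally on $F$, Hoeffding's inequality bounds the probability that $|\sum_aF_a\xi_a^\mu|>\frac18$ by $2e^{-c\log^2N}$. The approximation error exceeds $\frac18$ with probability $O(N^{-3})$. A union bound gives, with high probability,
$$\max_{i,\mu}|(J_t\xi^\mu-\xi^\mu)_i|\le\tfrac14.\tag{D.2}$$

*Small submatrices.* By Proposition 7, fix $t_0$ such that $\|j_t-j_{t_0}\|\le1/32$ for all $t\ge t_0$. By Lemma 11, with high probability $\|J_t\|\le C$ and $\|J_t-J_{t_0}\|\le1/16$.

The mean of $J_{t_0}$ vanishes, since it is diagonal and there are no self-couplings. Take a $\frac14$-net of the unit vectors on each support of size at most $\delta N$. Together these nets have at most $e^{\theta N}$ points, with $\theta=O(\delta\log(1/\delta))$.

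Apply Lemma 9 with $\ell=3\theta N$, followed by Markov's inequality and a union bound over pairs of net points. With high probability, every submatrix of $J_{t_0}$ with at most $\delta N$ rows and columns has norm at most $C(t_0)\sqrt\theta$. For small $\delta$ we conclude that
$$\|(J_t)_{TS}\|\le\tfrac18\qquad\text{whenever }|S|,|T|\le\delta N.\tag{D.3}$$

*Contraction.* This last step follows the approach of Komlós and Paturi (1988). Let $s$ differ from $\xi^\mu$ on a set $S$ with $1\le|S|\le\delta N$. Then $J_ts=J_t\xi^\mu-2J_t\xi_S^\mu$, where $\xi_S^\mu$ is the restriction of $\xi^\mu$ to $S$.

At a site with margin at least $\frac12$, an error requires $|(J_t\xi_S^\mu)_i|\ge\frac14$. For any set $T$ of such errors with $|T|\le|S|$, (D.3) gives $|T|/16\le|S|/64$. There are therefore at most $|S|/4$ errors. By (D.2) every site has the required margin, which also settles the case $S=\emptyset$. ∎

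### D.4 Proof of Theorems 1(b) and 2(b)

Let $j$ be the rule evaluated at $x$, and let $l$ be the layer given by Proposition 8. If $e_ljx=0$, then $e_lJX=0$, because the path monomials are linearly independent. Every bit of that layer is then unstable.

Otherwise rescale the rule by a positive factor so that $c_l^2+\sigma_l^2=1$. The polynomial $f=e_ljx$ now has bounded norm $\|f\|_2$ and degree $O(\sqrt{\log N})$. Expanding it in the basis $\hat p$ shows that it is admissible.

From any subsequence, extract one along which $l$ is constant and $(c_l,\sigma_l)\to(c,\sigma)$. In Lemma 10, $\max_{a\ne i}|F_a|\to0$ in probability. Lindeberg's theorem, applied conditionally on $F$, gives
$$\xi_i^\mu(J\xi^\mu)_i\Longrightarrow c+\sigma Z .$$
Here $c\le C_0\sigma$, and $c=-1$ if $\sigma=0$. The limit is thus negative with probability at least $\mathbb P(Z<-C_0)$. Layer $l$ holds at least a fraction $1/\nu$ of the neurons, so we may take $\varepsilon_0=\mathbb P(Z<-C_0)/\nu$. ∎

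### D.5 Proof of Corollary 3

The normalised empirical patterns $\bar\xi^\mu$ have independent symmetric entries of variance one, bounded by $1/\min_lr_l$. Hence (D.2) for $\bar\xi^\mu$, (D.3) and $\|J_t\|\le C$ all hold, with constants independent of $M$.

On layer $l$,
$$\mathbb E(\bar\xi_i^\mu-\xi_i^\mu)^2=2-2(1+\rho_l)^{-1/2}\le\rho .$$
By Hoeffding's inequality, with high probability $\|\bar\xi^\mu-\xi^\mu\|^2\le2\rho\nu N$ for every $\mu$. Consequently $(J_t-1)(\xi^\mu-\bar\xi^\mu)$ has at most $C\rho N$ entries larger than $\frac14$ in absolute value. At all other sites the true archetype has margin at least $\frac12$, and the contraction argument leaves at most $d/4$ errors there. ∎

## References

- Agliari, E., Alemanno, F., Aquaro, M., Fachechi, A. (2024). Regularization, early-stopping and dreaming: a Hopfield-like setup to address generalization and overfitting. *Neural Networks* 177.
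- Agliari, E., Alessandrelli, A., Barra, A., Centonze, M. S., Ricci-Tersenghi, F. (2025). Generalized hetero-associative neural networks. *J. Stat. Mech.*
- Barra, A., Durante, F., Ladiana, A., Marra Solazzo, M. (2026). Do Hopfield networks dream of stored patterns? arXiv:2605.13721.
- Boucheron, S., Bousquet, O., Lugosi, G., Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* 33.
- Bożejko, M. (1999). Ultracontractivity and strong Sobolev inequality for $q$-Ornstein–Uhlenbeck semigroup. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* 2.
- Brailovskaya, T., van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34. arXiv:2201.05142.
- Brakensiek, J., Dhar, M., Gao, J., Gopi, S., Larson, M. (2024). Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. arXiv:2405.00778.
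- Carlini, E., Catalisano, M. V., Geramita, A. V. (2012). Subspace arrangements, configurations of linear spaces and the quadrics containing them. *J. Algebra* 362. arXiv:0909.3802.
- Crick, F., Mitchison, G. (1983). The function of dream sleep. *Nature* 304.
- Diederich, S., Opper, M. (1987). Learning of correlated patterns in spin-glass networks by local learning rules. *Phys. Rev. Lett.* 58.
- Fachechi, A., Agliari, E., Barra, A. (2019). Dreaming neural networks: forgetting spurious memories and reinforcing pure ones. *Neural Networks* 112.
- Gardner, E. (1988). The space of interactions in neural network models. *J. Phys. A* 21.
- Haagerup, U. (1979). An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.* 50.
- Haagerup, U., Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162.
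- Hartglass, M. (2015). Free product C\*-algebras associated to graphs, free differentials, and laws of loops. arXiv:1509.02553.
- Kanter, I., Sompolinsky, H. (1987). Associative recall of memory without errors. *Phys. Rev. A* 35.
- Komlós, J., Paturi, R. (1988). Convergence results in an associative memory model. *Neural Networks* 1.
- Kosko, B. (1988). Bidirectional associative memories. *IEEE Trans. Syst. Man Cybern.* 18.
- Mai, T., Speicher, R., Yin, S. (2023). The free field: realization via unbounded operators and Atiyah property. *J. Funct. Anal.* 285.
- McEliece, R., Posner, E., Rodemich, E., Venkatesh, S. (1987). The capacity of the Hopfield associative memory. *IEEE Trans. Inf. Theory* 33.
- Personnaz, L., Guyon, I., Dreyfus, G. (1985). Information storage and retrieval in spin-glass like neural networks. *J. Physique Lett.* 46.
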